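\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem*{MT}{Main Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\conv}{conv}
\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\ed}{\,\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathrm D}
\newcommand{\Rc}{\mathrm R}
\newcommand{\nnn}{\mathbf n}
\newcommand{\BB}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\FF}{\mathcal F}
\newcommand{\sS}{\mathcal S}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}

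\begin{document}

\title[Polynomial cost of approximate controllability in 3D rectangles]{Polynomial cost of approximate controllability for Navier--Stokes equations in $\mathrm{3D}$ rectangles under Lions boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the $\mathrm{3D}$ Navier--Stokes system in a rectangle, under Lions boundary conditions and with viscosity $\nu\in(0,1]$, approximate controllability by $27$ fixed Stokes modes is shown to have polynomial cost. In any time~$T$, and in the presence of a body force bounded in~$L^2$, an $H^1$ initial state can be driven along a strong solution to within $H^1$ distance~$\e$ of any target in the domain of the Stokes operator. The control is bounded by a polynomial in $1/\e$, $1/T$, $1/\nu$, and the norms of the data. In the worst case over a Sobolev ball of targets, a power of~$1/\e$ is also necessary. The optimal exponent is not determined.
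\end{abstract}

\maketitle

\section{Introduction}
Let $\Omega=(0,L_1)\times(0,L_2)\times(0,L_3)$, with outward unit normal~$\nnn$. We study the controlled Navier--Stokes system under Lions boundary conditions,
\begin{subequations}\label{sys-flat}
\begin{align}
\p_tu+(u\cdot\nabla)u-\nu\Delta u+\nabla p+h&=\eta,&\diver u&=0,\\
(u\cdot\nnn)|_{\p\Omega}=0,\qquad(\curl u\times\nnn)|_{\p\Omega}&=0,&u(0)&=u_0.
\end{align}
\end{subequations}
The unknowns are the velocity~$u$ and the pressure~$p$. The viscosity~$\nu$ and the force~$h$ are given, and the control~$\eta$ takes values in a fixed finite-dimensional space. Phan and Rodrigues~\cite{PR19} proved that, for a suitable space independent of~$\nu$, the system is approximately controllable. Here we ask how large the control has to be.

\subsection{The evolutionary system}
Call a vector field on $\T^3=\prod_i\R/2L_i\Z$ \emph{symmetric} if its $i$th component is odd in~$x_i$ and even in the other variables. Such a field has zero mean. We write $|\cdot|_s$ for the norm of $H^s(\T^3)$, with weight $|\xi|^s$ at each frequency $\xi\ne0$ and weight~$1$ at $\xi=0$. It is normalized so that $|u|_0=\|u\|_{L^2(\Omega)}$ for symmetric~$u$. Let $V^s$ be the space of symmetric divergence free fields in $H^s(\T^3)$. Extension by reflection identifies the usual spaces for~\eqref{sys-flat} with
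\[
H=V^0,\qquad V=V^1,\qquad\D(A)=V^2,
\]
where $A=-\Delta$ is the Stokes operator. Let $\Pi$ be the Leray projection, and put
\[
B(u,v)\coloneqq\Pi((u\cdot\nabla)v),\qquad\BB(u,v)\coloneqq B(u,v)+B(v,u).
\]
With $h$ and $\eta$ taking values in~$H$, system~\eqref{sys-flat} becomes
\begin{equation}\label{sys}
\dot u+\nu Au+B(u,u)+h=\eta,\qquad u(0)=u_0.
\end{equation}
A \emph{strong solution} is one in $C([0,T],V)\cap L^2((0,T),\D(A))$. We denote by $\Pi_\lambda$ the spectral projection of~$A$ onto the eigenvalues not exceeding~$\lambda$.

Set $\theta_i=\pi x_i/L_i$ and $\nabla^\perp=(\p_2,-\p_1,0)$. For integers $k,l$ let
\[
\psi_{k,l}\coloneqq\sin(k\theta_1)\sin(l\theta_2),\qquad Y_{k,l}\coloneqq\nabla^\perp\psi_{k,l},\qquad\lambda_{k,l}\coloneqq\frac{\pi^2k^2}{L_1^2}+\frac{\pi^2l^2}{L_2^2}.
\]
Then $AY_{k,l}=\lambda_{k,l}Y_{k,l}$ and $B(Y_{k,l},Y_{k,l})=0$. The fields $Y_{k,l}$ with $k,l\ge1$, and their analogues in the other two coordinate planes, will be called \emph{planar modes}. Our control space is
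\[
E\coloneqq\text{the span of the $27$ planar modes with }1\le k,l\le3.
\]

\subsection{Saturating sets and the cost of approximate controllability}
The method of Agrachev and Sarychev~\cite{AS05,AS06} enlarges the control space step by step. If both $\zeta$ and $-\zeta$ can be used as controls, then the effect of $-B(\zeta,\zeta)$ can be imitated. A set of actuators is saturating if the directions obtained after repeated steps are dense. In~\cite{PR19} a saturating set~$\CC$ of $81$ eigenfunctions is found, and the controls take values in the span of $\CC\cup\BB(\CC,\CC)$. The $27$ modes above are among the elements of~$\CC$.

Each step at most doubles the available frequencies, so frequency~$N$ requires at least of the order of $\log N$ nested imitations. The natural estimate for each imitation raises the previous bound to a power. Following the constants through this argument therefore does not give a polynomial bound. Our result is that a polynomial bound nevertheless holds.

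\begin{MT}
There is $\kappa>0$, depending only on $(L_1,L_2,L_3)$, with the following property. Let $\nu\in(0,1]$ and $T,\e,R>0$. Let $u_0\in V$, $\hat u\in\D(A)$, and $h\in L^\infty((0,T),H)$ have norms at most~$R$ in these spaces. Then there is $\eta\in L^\infty((0,T),E)$ for which~\eqref{sys} has a strong solution on $[0,T]$, with
\[
|u(T)-\hat u|_1\le\e\qquad\text{and}\qquad\|\eta\|_{L^\infty((0,T),H)}\le\Bigl(2+R+\frac1\nu+\frac1T+\frac1\e\Bigr)^{\kappa}.
\]
\end{MT}

No bound smaller than every power is possible. To state this, fix $\nu\in(0,1]$ and $T>0$, take $u_0=0$ and $h=0$, and define
\[
\mathfrak C_s(\e)\coloneqq\sup_{\hat u\in V^s,\ |\hat u|_s\le1}\ \inf\bigl\{\|\eta\|_{L^\infty((0,T),H)}\bigm||u(T)-\hat u|_0\le\e\bigr\}.
\]
The infimum is over the $E$-valued controls that have a strong solution on $[0,T]$.

\begin{theorem}\label{T:twosided}
For every $s>0$ there are $c,C>0$, depending on $s$, $\nu$, $T$, and~$\Omega$, such that for all small $\e>0$
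\[
c\,\e^{-1/(3s)}\le\mathfrak C_s(\e)\le C\,\e^{-\kappa\max\{1,2/s\}}.
\]
\end{theorem}

The proof of the Main Theorem reaches all frequencies with a \emph{bounded} number of nested imitations. Besides the quadratic step, we use transport by strong low-mode flows. Stretching by a factor~$N$ takes a time of order $\log N$, measured in turnover times, so it amplifies errors only by a power of~$N$. We first stretch one mode until it has very high frequency, without trying to control its shape. A superposition of small displacements then extracts from it a wave packet, localized in position and direction. This packet can be carried to any point of the rectangle not too close to the boundary. Finally, the Reynolds stresses of many copies of the packet add up to the desired force, and viscosity removes the oscillating remainder.

\subsection{Motivation and further references}
A controllability theorem says little about what a few large-scale actuators can achieve until the size of the control is estimated. For comparison, the cost of approximate controllability of the linear heat equation by localized controls is exponential in a power of~$1/\e$, although those controls are infinite-dimensional~\cite{FZ00}.

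The Agrachev--Sarychev method was extended to three dimensions by Shirikyan~\cite{Shi06}, and to $\mathrm{2D}$ rectangles by Rodrigues~\cite{Rod06}. Shirikyan~\cite{Shi08} also used entropy estimates to limit the set that the Euler equations can reach exactly with finitely many modes. Recent work has concentrated on localizing the control in space. We refer to~\cite{NR25}, to~\cite{BDP26} for finitely many localized actuators on the torus, and to~\cite{LLWZ26} for infinite-dimensional localized controls under no-slip conditions. To our knowledge, no polynomial bound in~$1/\e$ was previously available for the Navier--Stokes system with a fixed finite set of actuators.

Several of our tools have known sources. The formulation of saturation through short, strong pulses is close to that of Glatt-Holtz, Herzog, and Mattingly~\cite{GHM18}. Linearization around a large reference flow comes from Coron's return method~\cite{Cor96}, and was applied to finite-dimensional forces by Nersesyan~\cite{Ner21}. The passage from $B$ to~$\BB$ in Lemma~\ref{L:quad} is taken from~\cite{PR19}. The transport of short waves is classical in hydrodynamic stability~\cite{FV91}, and our filter is a version of the Weyl functional calculus~\cite{And69}. Producing a prescribed stress with fast waves is the basic device of convex integration~\cite{DS13}.

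\medskip
Section~\ref{S:control} sets up a quantitative notion of saturation and reduces the Main Theorem to it. Section~\ref{S:sat} proves that $E$ is saturating in this sense. Section~\ref{S:lower} proves Theorem~\ref{T:twosided}.

\section{Approximate controllability at polynomial cost}\label{S:control}
Throughout, $\sigma\coloneqq4/5$ and $P\ge2$ is a large parameter. We call $(\nu,h)$ \emph{$P$-admissible} if $1/P\le\nu\le1$ and $|h(t)|_0\le P$ for almost all~$t$. In Sections~\ref{S:control} and~\ref{S:sat}, constants $c,C>0$ may change from line to line. They may depend on~$\Omega$ and on fixed families and fixed finite sets of modes, but never on $P$, $\nu$, $h$, or the state.

We use the standard local theory~\cite{FK64}. For $u_0\in V^\sigma$ and forces bounded in~$H$, system~\eqref{sys} has a unique local solution, continuous in~$V^\sigma$ and square integrable in~$V^{1+\sigma}$. It continues as long as $|u|_\sigma$ stays bounded, and it is strong if $u_0\in V$. We also use
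\begin{equation}\label{heat}
|e^{-\nu tA}v|_{s+r}\le C(\nu t)^{-r/2}|v|_s,\qquad|e^{-\nu tA}v-v|_s\le(\nu t)^{r/2}|v|_{s+r},
\end{equation}
valid for $r\ge0$ and for $0\le r\le2$, respectively.

The Sobolev product law gives $|B(u,u)|_{-9/10}\le C|u|_\sigma^2$. Let $(\nu,h)$ be $P$-admissible, $M\ge P$, and $t\le1$. If $|u|_\sigma\le M$ on a measurable set $I\subset(0,t)$, then~\eqref{heat} yields
\begin{equation}\label{duhamel}
\Bigl|\int_Ie^{-\nu(t-s)A}\bigl(B(u,u)+h\bigr)\ed s\Bigr|_1\le CM^3t^{1/20}.
\end{equation}
We say that the system \emph{coasts} when $\eta=0$. By~\eqref{duhamel} and a continuity argument, a coasting solution with $|u_0|_\sigma\le M$ exists for $t\le M^{-C}$, and
\begin{equation}\label{coast}
|u(t)-e^{-\nu tA}u_0|_1\le CM^3t^{1/20}.
\end{equation}

\begin{definition}
A \emph{family} $\FF=(\FF_P)_{P\ge2}$ is an increasing collection of sets of smooth fields in~$H$ such that, for each~$m$, there is $C_m$ with $|v|_m\le P^{C_m}$ for all $P$ and all $v\in\FF_P$. It is \emph{balanced} if $\FF_P=-\FF_P$.
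\end{definition}

\begin{definition}
A family $\FF$ is \emph{attainable} if there is~$C$ with the following property. Let $v\in\FF_P$, $0\le\mu\le P$, and $|u_0|_\sigma\le P$, and let $(\nu,h)$ be $P$-admissible. Then there are $\tau\in(0,1/P]$ and an $E$-valued control bounded by~$P^C$ such that the solution exists on $[0,\tau]$ and
\[
|u(\tau)-e^{-\nu\tau A}u_0-\mu v|_\sigma\le1/P.
\]
We call such a control a \emph{pulse $\mu v$ of precision~$P$}.
\end{definition}

Since families increase, we may always use a pulse of higher precision $Q=P^N$, with $N$ fixed. Its size is still polynomial in~$P$. If $u_0=y+z$ with $y$ smooth, such a pulse gives
\begin{equation}\label{pulse}
|u(\tau)-y-\mu v|_\sigma\le|z|_\sigma+(1+|y|_{\sigma+2})/Q.
\end{equation}
Finite unions of attainable families are attainable, and so is $(\FF_{P^N})_P$ if $\FF$ is. It suffices to check attainability for large~$P$.

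The next theorem is the quantitative saturation property. It is proved in Section~\ref{S:sat}.

\begin{theorem}\label{T:sat}
The family $\{v\in\Pi_PH\mid|v|_0\le P\}$ is attainable.
\end{theorem}

\begin{proof}[Proof of the Main Theorem]
Let $P=2+R+1/\nu+1/T+1/\e$. Divide $[0,T]$ into equal intervals of length $\vartheta\in[P^{-N}/2,P^{-N}]$, where $N\ge1$ will be a constant. It suffices to steer any $y$ with $|y|_1\le CP$, in time exactly~$\vartheta$ and with a control bounded by a power of~$P$, to within $1/P$ of~$\hat u$ in~$V$. This can then be repeated on each interval.

Let $Q=P^{N'}\ge2/\vartheta$, and apply the pulse $\Pi_Q(\hat u-y)$ of precision~$Q$. At its final time $\tau\le1/Q$,
\[
|u(\tau)-\hat u|_\sigma\le|e^{-\nu\tau A}y-y|_\sigma+|(1-\Pi_Q)(\hat u-y)|_\sigma+Q^{-1}\le CPQ^{-1/10}.
\]
Now coast for the remaining time $\vartheta-\tau\ge\vartheta/2$. By~\eqref{heat} and~\eqref{coast},
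\[
|u(\vartheta)-\hat u|_1\le CP(\nu\vartheta Q)^{-1/10}+P\vartheta^{1/2}+CP^3\vartheta^{1/20}.
\]
This is at most $1/P$ if we choose first $N$ and then $N'$ large enough.
\end{proof}

The rest of this section gives rules for building new attainable families. Each use of a rule may increase the exponent, so we will use them only a bounded number of times.

\subsection{Sums and weak limits}
\begin{lemma}\label{L:closure}
The family $\{e\in E\mid|e|_0\le P\}$ is attainable. Moreover, let $\FF$ be attainable.
\begin{enumerate}[\rm(i)]
\item The family $P\,\overline{\conv}(\FF_P\cup\{0\})$, with closure taken in~$V^\sigma$, is attainable.
\item Let $\FF'$ be a family. Suppose that, for all large~$P$, each $v\in\FF'_P$ satisfies $|v-v'|_{\sigma-2}\le1/P$ for some $v'\in\FF_{P^C}$. Then $\FF'$ is attainable.
\end{enumerate}
\end{lemma}
In particular, (i) allows sums and integrals with nonnegative weights of polynomial total mass. If $\FF$ is balanced, the weights may have either sign.

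\begin{proof}
For $e\in E$ take $\eta=\mu e/\tau$. Its contribution to Duhamel's formula is bounded by $CP^2$ in~$V^\sigma$, and at time~$\tau$ it is within $CP^2\tau$ of~$\mu e$. The first assertion follows from~\eqref{duhamel}, with $\tau=P^{-C}$.

(i) Let $v\in\overline{\conv}(\FF_P\cup\{0\})$. By Maurey's lemma~\cite{Pis81}, for each~$n$ there are $v_1,\dots,v_n\in\FF_P\cup\{0\}$ with $|v-\frac1n\sum v_i|_\sigma\le P^Cn^{-1/2}$. (Sample independently from a convex combination close to~$v$, and compute the variance.) Apply the pulses $\mu Pv_i/n$ in succession, with precision~$Q$. The total time~$\tau$ is at most $n/Q$, and
\[
|u(\tau)-e^{-\nu\tau A}u_0-\mu Pv|_\sigma\le P^C(n^{-1/2}+n/Q).
\]
Take $n$, and then $Q$, to be large powers of~$P$.

(ii) We inject $v'$ gradually. Let $v\in\FF'_P$, and take $M=P^C$ larger than $1+P+\mu|v|_\sigma+\mu|v|_{\sigma+2}$. Choose $\tau=P^{-C}$ so that the right side of~\eqref{duhamel}, with $2M$ in place of~$M$ and $t=\tau$, is at most~$P^{-2}$. Use the hypothesis at a large power of~$P$ to find $v'\in\FF_{P^C}$ with $\mu|v-v'|_{\sigma-2}\le\nu\tau P^{-2}$. For $t\le\tau$,
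\begin{equation}\label{slow}
\Bigl|\frac\mu\tau\int_0^te^{-\nu sA}v'\ed s-\frac t\tau\mu v\Bigr|_\sigma\le\frac\mu{\nu\tau}|v-v'|_{\sigma-2}+\tau\mu|v|_{\sigma+2}\le CP^{-2}.
\end{equation}
At each time $j\tau/n$, $0\le j<n$, start a pulse $\mu v'/n$ of precision $Q>n/\tau$, and let $t_j$ be the time when it ends. Coast on the remaining set of times~$I$. For $t\in I$,
\[
u(t)=e^{-\nu tA}u_0+\sum_{t_j\le t}e^{-\nu(t-t_j)A}\Bigl(\frac\mu nv'+z_j\Bigr)-\int_{I\cap(0,t)}e^{-\nu(t-s)A}\bigl(B(u,u)+h\bigr)\ed s,
\]
where $|z_j|_\sigma\le1/Q$. The sum differs from the integral term in~\eqref{slow} by at most $C\mu|v'|_{\sigma+2}/n+n/Q$. This is at most~$P^{-2}$ when $n$, and then~$Q$, are large powers of~$P$. By~\eqref{duhamel}, continuity, and induction on~$j$, the solution exists and satisfies $|u|_\sigma\le2M$ on~$I$. At time~$\tau$ it is within $CP^{-2}$ of $e^{-\nu\tau A}u_0+\mu v$.
\end{proof}

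\subsection{The quadratic step}
We need a stability estimate around large flows.

\begin{lemma}\label{L:stab}
Let $(\nu,h)$ be $P$-admissible. Let $\tilde u$ be a smooth $H$-valued field on $[0,\delta]$, and put $g=\p_t\tilde u+\nu A\tilde u+B(\tilde u,\tilde u)$. The coasting solution exists on $[0,\delta]$ and satisfies
\[
\sup_{[0,\delta]}|u-\tilde u|_\sigma\le C\exp\Bigl(C\int_0^\delta|\tilde u|_4\Bigr)\Bigl(|u(0)-\tilde u(0)|_\sigma+\int_0^\delta|g|_\sigma+P^2\delta^{1/2}\Bigr),
\]
provided the right side is at most $c/P$.
\end{lemma}
\begin{proof}
For $z=u-\tilde u$, the usual commutator and product estimates give
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}|z|_\sigma^2+\nu|z|_{1+\sigma}^2\le C|\tilde u|_4|z|_\sigma^2+C|z|_\sigma|z|_{1+\sigma}^2+|g|_\sigma|z|_\sigma+C|h|_0|z|_{1+\sigma}.
\]
While $|z|_\sigma\le2c\nu$, the second and fourth terms on the right are bounded together by $\nu|z|_{1+\sigma}^2+CP^3$. Gronwall's inequality and continuity finish the proof.
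\end{proof}

Call a planar mode~$a$ \emph{attainable} if the constant family $\{a,-a\}$ is attainable. Write $\BB_a\coloneqq\BB(a,\cdot)$.

\begin{lemma}\label{L:quad}
Let $\FF$ be balanced and attainable. Then $\{-B(\zeta,\zeta)\mid\zeta\in\FF_P\}$ is attainable. So is $\{\BB_a\zeta\mid\zeta\in\FF_P\}$, for each fixed attainable planar mode~$a$.
\end{lemma}
\begin{proof}
Absorb the factor $\sqrt\mu$ into~$\zeta$. First coast for a time $\tau_0=P^{-C}$. By~\eqref{coast}, the state is then within $P^{-2}$ of $y=e^{-\nu\tau_0A}u_0$. Each Sobolev norm of~$y$ is bounded by a power of~$P$.

Next apply the pulse $\delta^{-1/2}\zeta$, coast for a time~$\delta$, and apply the pulse $-\delta^{-1/2}\zeta$. During this coasting we compare the solution with
\[
\tilde u(t)=\delta^{-1/2}\zeta+\tilde y(t),\qquad\tilde y(t)=y-\tfrac t\delta B(\zeta,\zeta).
\]
Its residual is $g=\nu A\tilde u+\delta^{-1/2}\BB(\zeta,\tilde y)+B(\tilde y,\tilde y)$, so $\int_0^\delta(|g|_\sigma+|\tilde u|_4)\le P^C\delta^{1/2}$. Choose $1/\delta$, and then the precision of the pulses, to be large powers of~$P$. By~\eqref{pulse} and Lemma~\ref{L:stab}, the final state is within $CP^{-2}$ of $y-B(\zeta,\zeta)$. The total time~$\tau$ satisfies $\tau-\tau_0\le3\delta$, so also $|y-e^{-\nu\tau A}u_0|_\sigma\le P^{-2}$. This proves the first claim.

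Since $B(a,a)=0$, we have
\[
-B(Qa-Q^{-1}\zeta,\,Qa-Q^{-1}\zeta)=\BB_a\zeta-Q^{-2}B(\zeta,\zeta).
\]
With $Q=P^C$, the second claim follows from the first and Lemma~\ref{L:closure}.
\end{proof}

\subsection{Transport by low modes}
For divergence free~$v$,
\begin{equation}\label{Ba}
\BB_av=(a\cdot\nabla)v+(2\Pi-1)\bigl((v\cdot\nabla)a\bigr).
\end{equation}
The second term is bounded on every Sobolev space. Hence $e^{-t\BB_a}$ is a strongly continuous group on each~$V^s$.

Fix a finite set $\sS$ of planar modes. A \emph{word} of length~$n$ over~$\sS$ is a sequence $w=((a_i,t_i))_{i=1}^n$ of \emph{letters}, with $a_i\in\sS$ and $|t_i|\le1$. If $\Phi^a_t$ denotes the flow of~$a$, we set
\[
U_w\coloneqq e^{-t_n\BB_{a_n}}\cdots e^{-t_1\BB_{a_1}},\qquad\Phi_w\coloneqq\Phi^{a_n}_{t_n}\circ\dots\circ\Phi^{a_1}_{t_1}.
\]
The norms of $U_w^{\pm1}$ on $V^s$ are at most $e^{C_sn}$, and the derivatives of $\Phi_w^{\pm1}$ of order~$m$ are at most $e^{C_mn}$.

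\begin{lemma}\label{L:word}
If $\FF$ and the modes in~$\sS$ are attainable, then so is the family
\[
\{U_wv\mid v\in\FF_P,\ w\text{ a word over $\sS$ of length at most }\log P\}.
\]
\end{lemma}
\begin{proof}
To execute a letter $(a,t)$, where $Aa=\lambda a$, apply the pulse $\delta^{-1}ta$, coast for a time~$\delta$, and apply the pulse $-\delta^{-1}te^{-\nu\lambda\delta}a$. Suppose that we start from $y+z$, where $y$ has polynomially bounded Sobolev norms. During the coasting, compare the solution with
\[
\tilde u(s)=\delta^{-1}te^{-\nu\lambda s}a+\tilde y(s),\qquad\tilde y(s)=e^{-(ts/\delta)\BB_a}y.
\]
The residual is
\[
g=\delta^{-1}t(e^{-\nu\lambda s}-1)\BB_a\tilde y+\nu A\tilde y+B(\tilde y,\tilde y),
\]
so $|g|_\sigma\le P^C$ independently of~$\delta$. Also, $\int_0^\delta|\tilde u|_4\le|a|_4+1$ when $\delta\le P^{-C}$. Take the precision of the pulses to be a large power of~$1/\delta$. By~\eqref{pulse} and Lemma~\ref{L:stab}, we arrive at $e^{-t\BB_a}y+z'$ with
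\begin{equation}\label{letter}
|z'|_\sigma\le C_0|z|_\sigma+P^C\delta^{1/2},
\end{equation}
as long as the right side is at most $c/P$. The constant $C_0\ge1$ depends only on~$\sS$ and~$\Omega$.

Now let $w$ have length $n\le\log P$, and put $G=C_0^{2\log P}$, which is a fixed power of~$P$. Coast for a time $\tau_0=P^{-C}$, chosen so that the state is within $P^{-2}/G$ of $y=e^{-\nu\tau_0A}u_0$. Execute the inverse word of~$w$, apply the pulse~$\mu v$, and execute~$w$. The reference state ends at
\[
U_w(U_w^{-1}y+\mu v)=y+\mu U_wv.
\]
All reference states between letters have Sobolev norms bounded by powers of~$P$, independently of~$\delta$. By~\eqref{pulse} and~\eqref{letter}, the error stays below $P^{-2}+GP^C\delta^{1/2}$, and the time used after~$\tau_0$ is at most $C\delta\log P$. We take $1/\delta$ to be a large power of~$P$ and conclude as in Lemma~\ref{L:quad}.
\end{proof}

\section{The saturating set}\label{S:sat}
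We now prove Theorem~\ref{T:sat}. Most of the work takes place in a coordinate plane.

\subsection{Any fixed planar mode}
The following qualitative statement is essentially due to Rodrigues~\cite{Rod06}. We include a short proof.

\begin{lemma}\label{L:fixed}
Every planar mode is attainable.
\end{lemma}
\begin{proof}
It suffices to treat the $(x_1,x_2)$-plane, where $\curl v=\p_1v_2-\p_2v_1$. Let $\mathcal W$ consist of the curls of those finite combinations~$v$ of the $Y_{k,l}$ for which $\{v,-v\}$ is attainable. By Lemma~\ref{L:closure} it is a linear space. Direct computation shows that $\curl\BB(Y_{m,n},Y_{k,l})$ equals $\frac{\pi^2}{4L_1L_2}(\lambda_{k,l}-\lambda_{m,n})$ times
\[
(nk-ml)(\psi_{k+m,l+n}-\psi_{k-m,l-n})+(nk+ml)(\psi_{k+m,l-n}-\psi_{k-m,l+n}).
\]
Suppose that $\psi_{k,l}\in\mathcal W$ for $k,l\le q$, as is the case for $q=3$. We apply Lemma~\ref{L:quad} to several pairs of modes, each with distinct eigenvalues. The pairs $Y_{1,1},Y_{q,l}$ give
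\begin{equation}\label{ladder}
(q-l)\psi_{q+1,l+1}+(q+l)\psi_{q+1,l-1}\in\mathcal W,\qquad1\le l<q.
\end{equation}
The pair $Y_{2,1},Y_{q-1,2}$ gives $(q-5)\psi_{q+1,3}+(q+3)\psi_{q+1,1}\in\mathcal W$. Together with~\eqref{ladder} for $l=2$, this is a system with determinant $4q+4$. Thus $\psi_{q+1,1}\in\mathcal W$. Since $\psi_{q+1,0}=0$, \eqref{ladder} yields $\psi_{q+1,l}\in\mathcal W$ for all $l\le q$. In the same way $\psi_{k,q+1}\in\mathcal W$ for $k\le q$. Finally, the pair $Y_{2,1},Y_{q-1,q}$ gives $\psi_{q+1,q+1}\in\mathcal W$, which completes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{T:sat}}
The exponent furnished by Lemma~\ref{L:fixed} depends on the mode. The main point is to remove this dependence.

\begin{lemma}\label{L:planar}
The family $\{\pm Y_{k,l}\mid1\le k,l\le P\}$ is attainable, and so are its analogues in the other two planes.
\end{lemma}

We first deduce the theorem. For $n=(n_1,n_2,n_3)$ with integer entries $1\le n_i\le P$, write $\tilde n_i=\pi n_i/L_i$, $\mathrm S_i=\sin(n_i\theta_i)$, $\mathrm C_i=\cos(n_i\theta_i)$, and
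\[
\YY^n_z\coloneqq(z_1\mathrm S_1\mathrm C_2\mathrm C_3,\ z_2\mathrm C_1\mathrm S_2\mathrm C_3,\ z_3\mathrm C_1\mathrm C_2\mathrm S_3),\qquad z\in\R^3.
\]
For a large integer~$M$, take multiples of planar modes of the form
\[
\zeta=\bigl(\mathrm S_1\cos(M\theta_2),\ \zeta_2,\ 0\bigr),\qquad\zeta'=\bigl(0,\ \zeta'_2,\ \cos((M+n_2)\theta_2)\mathrm S_3\bigr).
\]
Their second components are bounded by $CP/M$. Since $B(\zeta,\zeta)=B(\zeta',\zeta')=0$, we have $\pm\BB(\zeta,\zeta')=-B(\zeta\mp\zeta',\zeta\mp\zeta')$. For $M\le P^C$ these fields form an attainable family, by Lemmas~\ref{L:planar}, \ref{L:closure}, and~\ref{L:quad}. Moreover,
\[
2(\zeta\otimes\zeta'+\zeta'\otimes\zeta)=\mathrm S_1\bigl(\mathrm C_2+\cos((2M+n_2)\theta_2)\bigr)\mathrm S_3\,(e_1\otimes e_3+e_3\otimes e_1)+O(P/M)
\]
uniformly in~$x$. As $\sigma-1=-1/5$, applying $\Pi\diver$ gives
\[
\bigl|2\BB(\zeta,\zeta')-\Pi\YY^n_{(\tilde n_3,0,\tilde n_1)}\bigr|_{\sigma-2}\le C(M^{-1/5}+P/M).
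\]
By Lemma~\ref{L:closure}(ii), the fields $\pm\Pi\YY^n_z$ with $z=(\tilde n_3,0,\tilde n_1)$ form an attainable family. Permuting the coordinates gives the same for $z=(\tilde n_2,\tilde n_1,0)$ and $z=(0,\tilde n_3,\tilde n_2)$. The determinant of these three vectors has modulus $2\tilde n_1\tilde n_2\tilde n_3\ge c$. Hence every unit vector is a combination of them with coefficients at most~$P^C$.

By Fourier expansion, $H$ has an orthogonal basis of eigenfunctions consisting of the planar modes and of fields $\YY_z^n=\Pi\YY^n_z$ with $z\cdot\tilde n=0$. The space $\Pi_PH$ is spanned by polynomially many of them. Theorem~\ref{T:sat} now follows from Lemma~\ref{L:closure}(i).\hfill\qed

\medskip
It remains to prove Lemma~\ref{L:planar}. For the rest of this section, fields depend only on $(x_1,x_2)\in\T^2$ and have two components. We put $\Rc=(0,L_1)\times(0,L_2)$ and take the norms $|\cdot|_s$ on~$\T^2$, normalized with respect to~$\Rc$. Words are formed from the modes~$Y_{k,l}$. By Lemma~\ref{L:fixed}, any fixed finite set of them may be used.

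In the plane, $\curl\BB_av=a\cdot\nabla\curl v+v\cdot\nabla\curl a$. For a word of length~$n$ and any real~$s$, Duhamel's formula therefore gives
\begin{equation}\label{vort}
\bigl|\curl U_wv-(\curl v)\circ\Phi_w^{-1}\bigr|_s\le e^{C_sn}|v|_s.
\end{equation}
Since $|\curl v|_s=|v|_{s+1}$, the remainder gains one derivative.

\subsection{Generating a high frequency}
We need a high-frequency field that is not concentrated near~$\p\Rc$. An additional symmetry will ensure this. Let $\XX$ be the space of smooth fields $\nabla^\perp\psi$ with $\psi$ odd across every \emph{grid line} $x_i\in(L_i/3)\Z$. It contains the modes $Y_{3k,3l}$, and it is invariant under words formed from them. The central cell
\[
Z=[L_1/3,2L_1/3]\times[L_2/3,2L_2/3]\subset\Rc
\]
carries a fixed fraction of $\int_{\T^2}|\nabla^jv|^2$, for every $v\in\XX$ and every~$j$.

\begin{lemma}\label{L:growth}
There are a finite set $\sS\subset\XX$ of modes, a mode $e\in\XX$, and an integer $m\ge2$ with the following property. For each~$n$, some word $w$ of length~$n$ over~$\sS$ satisfies $|U_we|_m\ge2^n|U_we|_0$.
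\end{lemma}
\begin{proof}
We claim that for each $x\in\T^2$ and each unit vector~$\xi$ there is a letter $(a,t)$, with $a=Y_{3k,3l}$, such that $|D\Phi^a_t(x)^{-\top}\xi|>1$.

Suppose first that $x$ is on no grid line. The $\psi_{3k,3l}$ span the products of $\psi_{3,3}$ with polynomials in $(\cos3\theta_1,\cos3\theta_2)$, and these products have arbitrary $2$-jets at~$x$. So $\xi\cdot Da(x)\xi\ne0$ for some~$a$, and a small $t$ of the appropriate sign works.

Suppose next that $x$ is on a grid line. That line is invariant, and along it $Da$ is diagonal and traceless. We have $Da(x)\ne0$ for some $k,l\in\{1,2\}$. Then $|D\Phi^a_t(x)^{-\top}\xi|^2=e^{-2s}\xi_1^2+e^{2s}\xi_2^2$, where $s=s(t)$ covers a neighborhood of~$0$. The average of the values at $s$ and $-s$ is $\cosh2s>1$. This proves the claim.

By compactness there are $\gamma>1$ and $J$ letters, with flows $\Phi_j$ and operators~$U_j$, such that $\max_j|D\Phi_j(x)^{-\top}\xi|\ge\gamma|\xi|$ for all $(x,\xi)$. The quadratic form $\omega\mapsto\sum_j|\omega\circ\Phi_j^{-1}|_{m-1}^2$ thus has principal symbol at least $(\gamma|\xi|)^{2m-2}$. G\aa rding's inequality and~\eqref{vort} give
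\[
\max_j|U_jv|_m\ge(2J)^{-1/2}\gamma^{m-1}|v|_m-C_m|v|_{m-1}.
\]
Let $K_0$ bound the norms of the $U_j$ on~$H$, and fix $m$ with $(2J)^{-1/2}\gamma^{m-1}\ge3K_0$. By interpolation there is $\Gamma\ge1$ such that $C_m|v|_{m-1}\le K_0|v|_m$ whenever $|v|_m\ge\Gamma|v|_0$. For such~$v$, one of the $U_j$ at least doubles the ratio $|v|_m/|v|_0$. Start from a mode $e\in\XX$ with $|e|_m\ge\Gamma|e|_0$, and iterate.
\end{proof}

\begin{lemma}\label{L:seed}
There are a balanced attainable family $\FF$ and a compact set $Z'\subset\Rc$ with the following property. For every large~$Q$, there are $\Lambda_0\in[Q,Q^C]$ and $v\in\FF_Q$ such that
\[
\|v\|_{L^2(Z')}\ge c,\qquad|v|_{-1}\le C\Lambda_0^{-1},\qquad|v|_0\le C,\qquad|v|_1\le C\Lambda_0^{15/14}.
\]
\end{lemma}
\begin{proof}
Let $y=U_we\in\XX$ be given by Lemma~\ref{L:growth}, with $n=\lceil m\log_2Q\rceil$. The ratios $q_j=|y|_j/|y|_{j-1}$ are nondecreasing in~$j$, by the Cauchy--Schwarz inequality. Hence $q_j\ge2^{n/m}\ge Q$ for $j\ge m$.

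We also need an upper bound. For $a\in\sS$, solutions of $\dot z=\pm\BB_az$ satisfy
\[
\bigl|\tfrac{\mathrm d}{\mathrm dt}|z|_0\bigr|\le C_*|z|_0,\qquad\tfrac{\mathrm d}{\mathrm dt}|z|_j\le C_*j|z|_j+C_j|z|_{j-1}\quad(j\ge1),
\]
with $C_*\ge1$ independent of~$j$. The second inequality comes from differentiating the vorticity equation $j-1$ times. By induction on~$j$, we get $|y|_j\le C_je^{C_*(j+1)n}$, while $|y|_0\ge ce^{-C_*n}$. Therefore
\[
q_j^{\,j}\le|y|_{2j}/|y|_j\le C_je^{C_*(2j+2)n},\qquad\text{so that}\qquad q_j\le C_je^{4C_*n}.
\]
Fix $J>m$ with $(15/14)^{J-m}(\log2)/m>5C_*$. For large~$Q$ we have $q_J\le e^{5C_*n}$, so there must be $j\in[m,J)$ with $q_{j+1}\le q_j^{15/14}$. Put $\Lambda_0=q_j$.

For $a\in\{Y_{1,1},Y_{2,1},Y_{1,2}\}$, the field $v=\BB_a^jy/|y|_j$ satisfies the three upper bounds, because $\BB_a$ has order one. These three modes span $\R^2$ at each point of~$\Rc$, since $\psi_{2,1}=2\psi_{1,1}\cos\theta_1$ and $\psi_{1,2}=2\psi_{1,1}\cos\theta_2$. Take $\varphi\in C_c^\infty(\Rc)$ equal to~$1$ near~$Z$, and let $Z'$ be its support. By~\eqref{Ba} and G\aa rding's inequality,
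\[
\sum_a\|\varphi\BB_a^jy\|_{L^2}\ge c\|\varphi y\|_{H^j}-C|y|_{j-1}\ge(c-C/\Lambda_0)|y|_j.
\]
The last step uses $y\in\XX$. So one choice of~$a$ gives the lower bound.

Finally, $n\le C\log Q$, $1/|y|_j\le Q^C$, and $j<J$. Thus $\pm v$ belong to a fixed attainable family at an index~$Q^C$, by Lemma~\ref{L:word}, fewer than $J$ uses of Lemma~\ref{L:quad}, and Lemma~\ref{L:closure}(i). We reindex that family.
\end{proof}

\subsection{Extracting a wave packet}
Let $a_1,\dots,a_{16}$ be the modes $Y_{k,l}$ with $1\le k,l\le4$, and define
\[
\mathsf p(x,\xi)\coloneqq(a_i(x)\cdot\xi)_{i=1}^{16},\qquad(x,\xi)\in\overline\Rc\times\R^2.
\]
Away from the boundary, these numbers determine both position and frequency.

\begin{lemma}\label{L:embed}
Let $\mathcal K$ be a compact subset of $\mathcal U=\Rc\times(\R^2\setminus\{0\})$. There are an open set $O\supset\mathsf p(\mathcal K)$ and a smooth map $\varrho\colon O\to\mathcal U$ such that $\varrho(\mathsf p(x,\xi))=(x,\xi)$ whenever $(x,\xi)\in\overline\Rc\times\R^2$ and $\mathsf p(x,\xi)\in O$.
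\end{lemma}
\begin{proof}
The map $X=(\cos\theta_1,\cos\theta_2)$ is a homeomorphism of $\overline\Rc$ onto $[-1,1]^2$, and a diffeomorphism in the interior. We may identify $\mathsf p(x,\xi)$ with the functional
\[
f\longmapsto\xi\cdot\nabla^\perp\bigl(\psi_{1,1}f(X)\bigr)(x)=\beta_0f(X)+\beta\cdot\nabla f(X)
\]
on polynomials of degree at most~$3$ in each variable. Here $\beta_0=\xi\cdot\nabla^\perp\psi_{1,1}$ and $\beta_i=\psi_{1,1}\,\xi\cdot\nabla^\perp X_i$. For $x\in\Rc$ the map $\xi\mapsto\beta$ is a linear isomorphism.

If a variation $(\dot X,\dot\beta_0,\dot\beta)$ lies in the kernel of the derivative of this functional, then
\[
\dot\beta_0f(X)+(\beta_0\dot X+\dot\beta)\cdot\nabla f(X)+\nabla^2f(X)(\beta,\dot X)=0\qquad\text{for all }f.
\]
When $\beta\ne0$ this forces $\dot X=0$, and then $\dot\beta=0$. So $\mathsf p$ is an immersion on~$\mathcal U$.

Suppose next that $\mathsf p(x^n,\xi^n)\to\mathsf p(x,\xi)$, with $(x,\xi)\in\mathcal U$ and $(x^n,\xi^n)\in\overline\Rc\times\R^2$. Testing with affine~$f$ shows that $(X^n,\beta_0^n,\beta^n)$ is bounded. Any limit point $(X',\beta_0',\beta')$ defines the same functional as $(X,\beta_0,\beta)$. Cubic polynomials have arbitrary $1$-jets at two distinct points, and $\beta\ne0$. Hence $X'=X$ and $\beta'=\beta$, so $(x^n,\xi^n)\to(x,\xi)$.

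Thus $\mathsf p$ embeds~$\mathcal U$, and $\mathsf p(\mathcal K)$ is at positive distance from the image of the complement of any neighborhood of~$\mathcal K$. A small tubular neighborhood gives $O$ and~$\varrho$.
\end{proof}

\begin{lemma}\label{L:packet}
There is a balanced attainable family $\FF$ with the following property. For each small $r>0$ there are $\zeta\in\FF_{1/r}$, a number $\Lambda\ge r^{-2}$, a point $x_0\in Z'$, a unit vector~$\xi_0$, and a smooth symmetric field~$\alpha$, not necessarily divergence free, such that $\alpha(x)=0$ for $x\in\Rc$ with $|x-x_0|\ge r$, and
\begin{gather}
|\alpha|_0=1,\quad|\alpha|_1\le C\Lambda,\quad|\alpha|_{-1}\le C\Lambda^{-1},\quad\|(\xi_0^\perp\cdot\nabla)\alpha\|_{L^2(\Rc)}\le Cr\Lambda,\label{alpha}\\
|\zeta-\alpha|_{3/7}\le r.\label{zeta}
\end{gather}
\end{lemma}
\begin{proof}
\emph{Step 1: choosing a piece of~$v$.} Take $v$ and $\Lambda_0$ from Lemma~\ref{L:seed}, with $Q=r^{-400}$. The part of~$v$ with frequencies in $c\Lambda_0\le|\xi|\le C\Lambda_0^{15/14}$ still has $L^2(Z')$ norm bounded below. Cover this range by a smooth partition of unity with $O(r^{-2}\log\Lambda_0)$ elements of the form $\phi(\xi/\Lambda)$. Here $\Lambda$ lies in the same range, $\phi$ is even, and $\phi$ is supported within distance~$r$ of $\{\xi_0,-\xi_0\}$ for some unit vector~$\xi_0$. Cover $Z'$ by a smooth partition of unity with $O(r^{-2})$ elements~$b$, each supported within distance~$r$ of some $x_0\in Z'$. The derivatives of order~$j$ of $b$ and $\phi$ are $O(r^{-j})$.

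Write $\phi_\Lambda$ for the Fourier multiplier with symbol $\phi(\xi/\Lambda)$. For at least one pair of cutoffs,
\[
g\coloneqq b\,\phi_\Lambda v\qquad\text{satisfies}\qquad\|g\|_{L^2(\Rc)}\ge cr^4/\log\Lambda_0\ge r^5.
\]
Note that $\Lambda\ge cr^{-400}$ and $|v|_1\le C\Lambda^{15/14}$. The part of~$b$ with frequencies above $r\Lambda$ is $O(\Lambda^{-N})$ in~$C^1$, for every~$N$. Up to an error $O(\Lambda^{-N})$ in~$H^1$, the spectrum of~$g$ therefore lies within distance $2r\Lambda$ of $\pm\Lambda\xi_0$. Let $\bar g$ be the symmetric extension of $g|_\Rc$. Then $\alpha=\bar g/|\bar g|_0$ satisfies~\eqref{alpha}.

\emph{Step 2: the filter.} The functions $b(x)\phi(\xi)$ are supported in a fixed compact set $\mathcal K\subset\mathcal U$. Compose $b\,\phi$ with the map~$\varrho$ of Lemma~\ref{L:embed}, multiply by a fixed cutoff in~$O$ equal to~$1$ on $\mathsf p(\mathcal K)$, and take the even part. Since $\mathsf p$ is odd in~$\xi$ and $\phi$ is even, we obtain a real even function $\chi\in C_c^\infty(\R^{16})$ with
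\[
\chi(\mathsf p(x,\xi))=b(x)\phi(\xi)\qquad\text{on }\overline\Rc\times\R^2.
\]
It is supported in a fixed ball, and its derivatives of order~$j$ are $O(r^{-j})$. Hence
\[
\chi(z)=\int_{\R^{16}}\check\chi(s)e^{-is\cdot z}\ed s,\qquad\check\chi\text{ real},\qquad|\check\chi(s)|\le C_N(1+r|s|)^{-N}.
\]
Expanding $v$ in its Fourier series gives the exact identity
\begin{equation}\label{filter}
\int_{\R^{16}}\check\chi(s)\,v\Bigl(x-\Lambda^{-1}\sum_is_ia_i(x)\Bigr)\ed s=g(x),\qquad x\in\Rc.
\end{equation}
For small $t\in\R^{16}$, let $U_t$ and $\Phi_t$ correspond to the word $((a_i,t_i))_{i=1}^{16}$. Define
\[
F\coloneqq\int_{|s|\le\Lambda^{1/2}}\check\chi(s)\,U_{s/\Lambda}v\ed s,\qquad\zeta\coloneqq F/|\bar g|_0.
\]
We have $\int(1+|s|^2)|\check\chi|\le Cr^{-18}$. By Lemmas~\ref{L:word} and~\ref{L:closure}(i), $\pm\zeta$ belong to a fixed attainable family at an index~$r^{-C}$.

\emph{Step 3: the error.} By~\eqref{Ba} and Duhamel's formula, $|U_tv-v\circ\Phi_t^{-1}|_0\le C|t||v|_0$. Also, $\Phi_t^{-1}=\mathrm{id}-\sum t_ia_i+O(|t|^2)$. The maps obtained by linear interpolation between $\Phi_t^{-1}$ and $\mathrm{id}-\sum t_ia_i$ are diffeomorphisms that are $C^1$-close to the identity. Therefore
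\[
\Bigl|U_tv-v\circ\Bigl(\mathrm{id}-\sum_it_ia_i\Bigr)\Bigr|_0\le C|t||v|_0+C|t|^2|v|_1.
\]
The region $|s|>\Lambda^{1/2}$ contributes $O(\Lambda^{-N})$ to~\eqref{filter} for every~$N$, because $\|v\|_{L^\infty}\le\Lambda^C$. It follows that
\[
|F-\bar g|_0\le Cr^{-18}\Lambda^{-13/14}.
\]
Estimating the two terms separately gives $|F-\bar g|_1\le Cr^{-18}\Lambda^{15/14}$. By interpolation, $|F-\bar g|_{3/7}\le Cr^{-18}\Lambda^{-1/14}$. Hence $|\zeta-\alpha|_{3/7}\le Cr^{-23}\Lambda^{-1/14}\le r$ for small~$r$.
\end{proof}

\subsection{Moving the packet}
Let $\Rc_\rho\coloneqq(\rho,L_1-\rho)\times(\rho,L_2-\rho)$, with $\rho>0$ small.

\begin{lemma}\label{L:move}
Let $x,y\in\Rc_\rho$ and $\xi\ne0$. There is a word $w$ over $\{Y_{1,1},Y_{2,1}\}$, of length at most $C\log(1/\rho)$, such that $\Phi_w(x)=y$ and $D\Phi_w(x)^{-\top}\xi$ is parallel to~$e_1$.
\end{lemma}
\begin{proof}
Words can be inverted, so it suffices to carry an arbitrary point of $\Rc_\rho$ and an arbitrary direction to the center of~$\Rc$ and a prescribed direction. We use the coordinates $(\theta_1,\theta_2)$ and rescale time by $\pi^2/(L_1L_2)$.

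The flow of $Y_{1,1}$ is $\dot\theta_1=\sin\theta_1\cos\theta_2$, $\dot\theta_2=-\cos\theta_1\sin\theta_2$. It conserves $d=\sin\theta_1\sin\theta_2\ge c\rho^2$, and $\dot\theta_1^2=\sin^2\theta_1-d^2$. Its orbits surround the center and have period
\[
4\int_0^{\pi/2}\bigl(1-(1-d^2)\sin^2s\bigr)^{-1/2}\ed s\le C\log(2/d).
\]
Within this time we reach the line $\theta_1=\pi/2$, at a point with $\sin\theta_2=d$. This line is invariant under~$Y_{2,1}$, whose flow on it satisfies $\frac{\mathrm d}{\mathrm dt}\log\tan(\theta_2/2)=2$. Flowing forward or backward, we reach the center in time at most $\frac12\log(2/d)$. Finally, the flow of $Y_{1,1}$ fixes the center, and its linearization there is a rotation. Any direction is thus reached in bounded time.
\end{proof}

\subsection{Proof of Lemma~\ref{L:planar}}
Fix $k,l\le P$ and a sign, and put
\[
f=1\pm\cos(k\theta_1)\cos(l\theta_2)\ge0,\qquad S=f\,e_2\otimes e_2.
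\]
Since $\curl\diver S=\p_1\p_2f$,
\begin{equation}\label{divS}
\Pi\diver S=\pm\frac{\pi^2kl}{L_1L_2\lambda_{k,l}}Y_{k,l}.
\end{equation}
We will approximate $S$ in the norm $|\cdot|_{-1/5}$ by a positive superposition of stresses of packets.

Let $\rho\le1/P$ be so small that $Z'\subset\Rc_\rho$. The letter $K$ denotes quantities of the form~$\rho^{-C}$. They may change from line to line, but they do not depend on the parameter~$r$, which will be a high power of~$\rho$ chosen at the end. Take $\zeta,\alpha,\Lambda,x_0,\xi_0$ from Lemma~\ref{L:packet}.

\smallskip
\emph{Step 1: copies of the packet.} Divide $\Rc_\rho$ into rectangles $\Delta_j$ with centers $y_j$ and sides in $[r,2r]$. Let $w_j$ be the word of Lemma~\ref{L:move} for $x=x_0$, $y=y_j$, and $\xi=\xi_0$.

The packet may be concentrated on a scale much smaller than~$r$, so we also average over small displacements. Choose $a,a'\in\{Y_{1,1},Y_{2,1},Y_{1,2}\}$ with $|\det(a(x_0),a'(x_0))|\ge c$. For $t\in[-r,r]^2$, let $\Psi_t$ be the flow of the word $((a,t_1),(a',t_2))$.

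On the set of pairs $\iota=(j,t)$, let $\mathsf m$ be the measure $|\Delta_j|(2r)^{-2}\ed t$. Its total mass is at most~$|\Rc|$. Let $U_\iota$ and $\Phi_\iota=\Phi_{w_j}\circ\Psi_t$ correspond to the concatenated word. Their norms and those of their inverses, in the spaces used below, are at most~$K$. Set
\[
\zeta_\iota\coloneqq U_\iota\zeta,\qquad\alpha_\iota\coloneqq\bigl(D\Phi_\iota^{-\top}\alpha\bigr)\circ\Phi_\iota^{-1}.
\]
Then $1/K\le|\zeta_\iota|_0\le K$. The field $\alpha_\iota$ is symmetric, and in~$\Rc$ it is supported within distance $Kr$ of~$y_j$.

Since $\Phi_\iota$ preserves area and orientation, $\curl\alpha_\iota=(\curl\alpha)\circ\Phi_\iota^{-1}$. Use~\eqref{vort} with $s=-4/7$, followed by~\eqref{alpha}, \eqref{zeta}, and $\Lambda\ge r^{-2}$. This gives
\begin{equation}\label{close}
|\zeta_\iota-\Pi\alpha_\iota|_{3/7}\le K\bigl(|\zeta-\alpha|_{3/7}+|\zeta|_{-4/7}\bigr)\le Kr.
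\end{equation}
We define
\begin{equation}\label{Sprime}
S'\coloneqq\int f(y_j)\,\frac{\zeta_\iota\otimes\zeta_\iota}{|\zeta_\iota|_0^2}\ed\mathsf m(\iota).
\end{equation}
Let $S_\rho$ equal $S$ on $\Rc_\rho$ and its reflections, and zero elsewhere.

\smallskip
\emph{Step 2: $S'$ is weakly close to~$S_\rho$.} By the choice of~$w_j$, the vector $D\Phi_{w_j}(x_0)^{-1}e_2$ is orthogonal to~$\xi_0$. Hence $|\xi_0\cdot D\Phi_\iota(x)^{-1}e_2|\le Kr$ for $|x-x_0|\le r$. The chain rule and~\eqref{alpha} give
\[
|\p_2\alpha_\iota|_0\le Kr\Lambda,\qquad|\alpha_\iota|_{-1}\le K\Lambda^{-1}.
\]
The symbol of $\Pi-e_2\otimes e_2$ is bounded by $C|\xi_2|/|\xi|$, and so its square is too. If $g_\iota$ is the second component of~$\alpha_\iota$, it follows that
\[
|\Pi\alpha_\iota-g_\iota e_2|_0^2\le C|\p_2\alpha_\iota|_0|\alpha_\iota|_{-1}\le Kr.
\]
With~\eqref{close}, this yields $|\zeta_\iota-g_\iota e_2|_0\le Kr^{1/2}$. In view of the support of~$g_\iota$, for every matrix-valued $\varphi\in C^1$ we have
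\[
\Bigl|\int_\Rc\frac{\zeta_\iota\otimes\zeta_\iota}{|\zeta_\iota|_0^2}:\varphi\ed x-\varphi_{22}(y_j)\Bigr|\le Kr^{1/2}\|\varphi\|_{C^1}.
\]
The Riemann sum $\sum_j|\Delta_j|f(y_j)\varphi_{22}(y_j)$ is within $CPr\|\varphi\|_{C^1}$ of $\int_\Rc S_\rho:\varphi$. The same estimates hold on the reflections of~$\Rc$. As $H^3(\T^2)\subset C^1$,
\begin{equation}\label{weak}
|S'-S_\rho|_{-3}\le Kr^{1/2}.
\end{equation}

\smallskip
\emph{Step 3: a bound for $S'$ independent of~$r$.} Let $z\in\Rc$. The function $t\mapsto\alpha(\Psi_t^{-1}z)$ vanishes on $[-r,r]^2$ unless $|z-x_0|\le Cr$. In that case the map $t\mapsto\Psi_t^{-1}z$ is injective, with Jacobian bounded away from zero. Thus
\[
\int_{[-r,r]^2}|\alpha(\Psi_t^{-1}z)|^2\ed t\le C.
\]
For a given $x\in\Rc$, we have $\alpha_\iota(x)=0$ unless $|y_j-x|\le Kr$, and the corresponding $\Delta_j$ have total area at most $Kr^2$. Consequently,
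\begin{equation}\label{square}
\sup_x\int|\alpha_\iota(x)|^2\ed\mathsf m(\iota)\le K.
\end{equation}
By the Marcinkiewicz--Zygmund theorem~\cite[Section~5.5]{Gra14}, an operator bounded on~$L^q$, $1<q<\infty$, is also bounded on Hilbert space valued~$L^q$. Apply this to $\Pi$ with $q=7/2$, and use~\eqref{square}. For the differences $\zeta_\iota-\Pi\alpha_\iota$, use Minkowski's inequality, \eqref{close}, and the embedding $H^{3/7}(\T^2)\subset L^{7/2}$. We obtain
\[
\Bigl\|\Bigl(\int|\zeta_\iota(\cdot)|^2\ed\mathsf m(\iota)\Bigr)^{1/2}\Bigr\|_{L^{7/2}}\le K.
\]
Hence $\|S'\|_{L^{7/4}}\le K$. Since $L^{7/4}(\T^2)\subset H^{-1/7}$, we get $|S'-S_\rho|_{-1/7}\le K$.

\smallskip
\emph{Step 4: conclusion.} Interpolate the last bound with~\eqref{weak}, and use $|S-S_\rho|_0\le C\rho^{1/2}$. Then
\[
|\Pi\diver(S'-S)|_{\sigma-2}\le C|S'-S|_{-1/5}\le C\rho^{1/2}+Kr^{1/100}.
\]
Take $\rho=P^{-6}$, and then $r=\rho^C$ with $C$ large enough. The right side is then at most $CP^{-3}$, while the coefficient in~\eqref{divS} is at least $c/P$.

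By~\eqref{Sprime}, $-\Pi\diver S'$ is an integral of the fields $-B(\zeta_\iota,\zeta_\iota)$ with nonnegative weights of total mass at most~$P^C$. The words have length at most $C\log P$, and $1/r\le P^C$. By Lemmas~\ref{L:packet}, \ref{L:word}, \ref{L:quad}, and~\ref{L:closure}(i), the multiples of $-\Pi\diver S'$ by factors in $[0,CP]$ form an attainable family. For large~$P$, one of them is within $1/P$ of $\mp Y_{k,l}$ in the norm $|\cdot|_{\sigma-2}$. Lemma~\ref{L:closure}(ii) finishes the proof for the $(x_1,x_2)$-plane, and the other planes are identical.\hfill\qed

\section{The order of the cost}\label{S:lower}
Here we prove Theorem~\ref{T:twosided}. Constants may now depend on $\nu$, $T$, and~$s$.

For $s\ge2$ the upper bound follows directly from the Main Theorem. For $s<2$, let $\lambda=(2/\e)^{2/s}$. Then $|\hat u-\Pi_\lambda\hat u|_0\le\e/2$ and $|\Pi_\lambda\hat u|_2\le\lambda$, so we apply the Main Theorem to the target $\Pi_\lambda\hat u$.

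For the lower bound we use the criterion of Caffarelli, Kohn, and Nirenberg~\cite[Proposition~1]{CKN82}, combined with Serrin's interior estimates~\cite{Ser62}, in the following standard form. For each~$m$ there are $\e_0,C>0$ such that, if a spatially smooth solution on $\{|x|<1\}\times(-1,0]$ with divergence free force~$\eta$ satisfies
\[
\iint\bigl(|u|^{10/3}+|p|^{5/3}\bigr)\le\e_0\qquad\text{and}\qquad\|\eta\|_{L^\infty_tC^{m+1}_x}\le\e_0,
\]
then the $C^m$ norm of $u(0)$ on $\{|x|\le1/4\}$ is at most~$C$.

Fix an integer $m\ge5+6s$. Let $u$ be a strong solution with $u_0=0$, $h=0$, and an $E$-valued control, and put $M=1+\|\eta\|_{L^\infty((0,T),H)}$. We regard $u$ as a solution on~$\T^3$, where it is smooth in space. The energy inequality, interpolation, and the Calder\'on--Zygmund estimate for the pressure give
\[
\int_0^T\!\!\int_{\T^3}\bigl(|u|^{10/3}+|p|^{5/3}\bigr)\le CM^{10/3}.
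\]
Let $r=c_0M^{-5/2}$, with $c_0$ a small constant. Take a smooth partition of unity $(\varphi_i)$ at scale~$r$, subordinate to balls with centers $x_i$ and radius~$r/4$, such that the concentric balls of radius~$r$ have bounded overlap. Call $i$ \emph{good} if
\[
\int_{T-r^2}^T\int_{|x-x_i|<r}\bigl(|u|^{10/3}+|p|^{5/3}\bigr)\le\e_0r^{5/3}.
\]
At most $CM^{10/3}r^{-5/3}$ indices are not good, and their balls have total volume at most $Cc_0^{4/3}$.

After rescaling a good cylinder to unit size, the force has $C^{m+1}$ norm at most $Cr^3M\le\e_0$. The criterion applies, and $\varphi=\sum_{i\text{ good}}\varphi_i$ satisfies
\[
\|\varphi u(T)\|_{C^m}\le Cr^{-m-1}.
\]
Let $Y=Y_{N,1}/|Y_{N,1}|_0$, where $N=\lfloor c\,\e^{-1/s}\rfloor$ and $c$ is so small that $\hat u=4\e Y$ satisfies $|\hat u|_s\le1$. Let $(\cdot,\cdot)$ be the scalar product associated with~$|\cdot|_0$. The field $Y$ is bounded uniformly in~$N$, so $(\varphi Y,Y)\ge1/2$ if $c_0$ is small. If $|u(T)-\hat u|_0\le\e$, then $m$ integrations by parts in~$x_1$ give
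\[
\e\le(\varphi u(T),Y)\le Cr^{-m-1}N^{-m}.
\]
Hence $M^{5(m+1)/2}\ge c\,\e^{1-m/s}$. By the choice of~$m$, this implies $M\ge c\,\e^{-1/(3s)}$, which proves the lower bound for small~$\e$.\hfill\qed

\section{Final Remarks}
The proof of Lemma~\ref{L:planar} in one coordinate plane uses only the nine actuators of that plane. If $u_0$, $\hat u$, and $h$ are two-dimensional fields in that plane, then so is the controlled solution. The Main Theorem therefore also holds in a $\mathrm{2D}$ rectangle, with nine modes.

We have not computed~$\kappa$, and the value given by the proof is far from the exponent in the lower bound. Finding the exact exponent of $\mathfrak C_s(\e)$ remains open. Our bound also grows as $\nu\to0$, because viscosity is used to smooth the state before each maneuver and to damp the error in Lemma~\ref{L:closure}(ii). We do not know whether a polynomial bound holds uniformly in~$\nu$.

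Finally, the argument does not cover Dirichlet boundary conditions. Lemma~\ref{L:move} relies on flows that slip along the walls and bring a point within distance~$\rho$ of them in time $O(\log(1/\rho))$. Near a flat no-slip wall, a smooth divergence free field has normal component $O(\rho^2)$, so the corresponding time is at least of order~$1/\rho$. Whether finitely many Stokes modes give polynomial cost in that setting is an open question.

\end{document}
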